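# Two Label Errors per Bit: A Sharp Threshold for Robust Codes of Sparse Label Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Robust Bloom Filters of Cissé, Usunier, Artières and Gallinari encode label sets so that each incorrectly predicted bit causes at most two label errors, provided that the labels form mutually exclusive clusters. We study how close such a guarantee can come to the information-theoretic limit of $\log_2\binom Lk$ bits, for arbitrary sets of $k$ labels among $L$ and arbitrary encodings. We show that, as $k$ and $L/k$ grow, the constant 2 is a sharp threshold. Every smaller constant requires $\Omega(k)$ extra bits, even with randomized decoding, while the constant 2 requires only $o(k)$. When $k\le L^{1/6}$ and $L$ is large, the constant 6 is achieved within one bit of the shortest injective encoding. All guarantees hold for every label set and every pattern of bit errors.

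## 1 Introduction

Multilabel classification (MLC) with many labels can be reduced to binary classification by encoding each label set on $B$ bits and learning one classifier per bit. The code should be short, because $B$ is the number of classifiers. It should also be robust, because classifiers make mistakes. Cissé et al. [3] observed that standard Bloom filters are short but not robust. Assuming that the labels split into mutually exclusive clusters, they designed a filter in which a wrong bit costs at most two wrong labels in expectation.

We ask how many bits such a guarantee really costs. We drop the cluster assumption, allow any encoding, and consider all sets of $k$ labels among $L$. The *redundancy* of a code is $B-\log_2\binom Lk$. For a fixed allowance of $c$ label errors per bit error, we prove the following.

| Constant | Optimal redundancy | Assumptions | Theorem |
|---|---|---|---|
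| $c<2$ | $\Omega(k)$ | $L/k$ large | 1 |
| $c=1$ | at most $(1+o(1))k$ | $k,\ L/k\to\infty$ | 2 |
| $c=2$ | $o(k)$ | $k,\ L/k\to\infty$ | 2 |
| $c=4$ | $O(\log k+\log\log L)$ | $k\le L^{1/6}$, $L\to\infty$ | 3 |
| $c=6$ | at most $1+o(1)$ | $k\le L^{1/6}$, $L\to\infty$ | 3 |

Our main result is the threshold in the first three rows: **as $k$ and $L/k$ grow, the redundancy per label can vanish if and only if $c\ge2$.** In this sense the constant of [3] cannot be improved by any encoder or decoder, and it can be reached without clusters.

The difficulty of the lower bound is that $o(k)$ redundant bits already suffice to correct many errors, so nothing can be learned by flipping one bit of a codeword. Our proof erases a large constant number of bits per label and studies small noise inside the erased coordinates.

These are asymptotic results about the reduction. Our codes are not disjunctive, and we make no claim about how easy their bits are to learn. The framework is given in the next section and the lower bound in Section 3. Section 4 describes the codes, shows that clusters can prevent such tight compression, and discusses related works.

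## 2 Label Codes for Multilabel Classification

**Framework** Let $\mathcal Y$ be a family of subsets of $\{1,\dots,L\}$. A code of size $B$ consists of an encoder $\mathbf e:\mathcal Y\to\{0,1\}^B$ and a possibly randomized decoder $d$, which maps bit vectors to arbitrary label sets. Write $|z-z'|$ for the Hamming distance. The code is *$c$-robust* if

$$\mathbb E\,|d(z)\,\Delta\,y|\le c\,|z-\mathbf e(y)|\qquad\text{for all }y\in\mathcal Y,\ z\in\{0,1\}^B .$$

In the notation of [3], this says that $\mathbb H^L(d\circ\hat{\mathbf e})\le\frac{cB}{L}\mathbb H^B(\hat{\mathbf e})$ for all classifiers $\hat{\mathbf e}$ and all distributions with label sets in $\mathcal Y$. Codewords are decoded exactly, so taking $z=\mathbf e(y')$ gives

$$|y\,\Delta\,y'|\le c\,|\mathbf e(y)-\mathbf e(y')| .\tag{1}$$

Our lower bounds use only (1).

**Redundancy** Logarithms are in base 2, except for $\ln$. The redundancy is $r=B-\log|\mathcal Y|\ge0$. Except in Section 4.3, $\mathcal Y$ is the family of all $k$-sets, and $r_c(L,k)$ is the least redundancy of a $c$-robust code. We put $N=\binom Lk$ and $w=\log(L/k)$, so that $\log N\le k(w+2)$.

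Sets of *at most* $k$ labels behave similarly. For $L\ge3k$ there are at most $2N$ of them, and they can be padded using $k$ dummy labels. Their optimal redundancy therefore lies between $r_c(L,k)-1$ and $r_c(L+k,k)+3k^2/L$.

**Two simple codes** Listing the $k$ labels in binary is 2-robust, but wastes at least $\log k!$ bits. Protecting the index of $y$ against $2k/c$ errors with an error-correcting code is $c$-robust. For fixed $c$ and large $k$ and $w$, this wastes $\Theta(k\log w)$ bits. In both cases the redundancy per label is unbounded.

## 3 From Erasures to a Lower Bound

We first show that erasing about $C$ bits per label leaves most true labels with posterior probability at most roughly $2^{-C}$. We then show that events this unlikely are sensitive to noise. Together, these facts force each flipped bit to remove about one label and add about one.

### 3.1 Erasing Bits

Fix $0<\delta\le1/12$ and $C\ge400/\delta^6$, and put $\Phi=(1-2\delta)C$. Consider an injective encoder with $w\ge C$ and $r\le k$. Let $\rho=C/w$. Since $B\le k(w+3)$,

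$$\rho B\le(C+3)k\le2Ck .\tag{2}$$

Let $y$ be a uniform $k$-set and $z=\mathbf e(y)$. Independently, let $S$ contain each coordinate independently with probability $\rho$. The *view* $V$ consists of $S$ and the bits of $z$ outside $S$. On average it reveals $(1-\rho)B$ bits, so

$$H(z\mid V)\ge\rho B-r .\tag{3}$$

Define $q_\ell=\mathbb P(\ell\in y\mid V)$ and $Y=\{\ell\in y:q_\ell>2^{-\Phi}\}$.

**Lemma 1** *Under these assumptions, $\mathbb E|Y|\le\delta k$.*

*Proof* Put $m=\mathbb E|Y|$. We bound $H(z\mid V,Y)$ from both sides.

Given $V$, at most $k2^\Phi$ labels have $q_\ell>2^{-\Phi}$. On the subsets of these labels, take the distribution proportional to $2^{-\Phi|Y|}$. Its normalizing constant is at most $(1+2^{-\Phi})^{k2^\Phi}\le4^k$. Gibbs' inequality gives $H(Y\mid V)\le\Phi m+2k$. With (3),

$$H(z\mid V,Y)\ge\rho B-\Phi m-3k .\tag{4}$$

For the upper bound, let $(1+X_i)/2$ be the conditional probability of the observed value of $z_i$ given $(z_1,\dots,z_{i-1},Y)$. At most $N(k/L)^{|Y|}$ sets of size $k$ contain $Y$. By the chain rule,

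$$wm\le B-H(z\mid Y)=\sum_i\mathbb E\log(1+X_i)\le B .$$

Pinsker's inequality then gives $\sum_i\mathbb EX_i^2\le2B$. Put $G_i=\log(1+(1-\delta)X_i)$. We have $G_i\ge(1-\delta)\log(1+X_i)$ by concavity, and $|G_i|\le2|X_i|/\delta$. Hence

$$\sum_i\mathbb EG_i\ge(1-\delta)wm,\qquad\sum_i\mathbb EG_i^2\le8B/\delta^2 .\tag{5}$$

The number $2^{G_i-1}$ is the probability of $z_i$ under a mixture of the conditional law above and a fair coin. (On conditions of probability zero, use a fair coin.) For fixed $(V,Y)$, the product of these probabilities over $i\in S$ is a distribution on the erased bits. By Gibbs' inequality,

$$H(z\mid V,Y)\le\rho B-\mathbb E\sum_{i\in S}G_i .\tag{6}$$

The $G_i$ are functions of $(z,Y)$, which is not independent of $S$. The dependence is small, however: $I(S;z,Y)=I(S;Y\mid z)\le k$, because $Y\subseteq y$. We use the variational inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Q\exp F$, with the divergence in nats. Take $P$ to be the law of $S$ given $(z,Y)$, take $Q$ to be its unconditional law, and let $F=-\tau\sum_{i\in S}G_i$ with $\tau=\delta/\sqrt C$. Since $|\tau G_i|\le1$,

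$$\ln\mathbb E_Q\exp F\le\rho\sum_i\big(\exp(-\tau G_i)-1\big)\le\rho\sum_i\big(-\tau G_i+\tau^2G_i^2\big).$$

Averaging over $(z,Y)$ and using (2) and (5),

$$\mathbb E\sum_{i\in S}G_i\ge(1-\delta)Cm-\frac k\tau-\frac{16\tau Ck}{\delta^2}=(1-\delta)Cm-\frac{17\sqrt C\,k}{\delta}.$$

Together with (4) and (6), this gives $\delta Cm\le20\sqrt C\,k/\delta$. Hence $m\le\delta k$. □

### 3.2 Flipping Bits

Let $f:\{0,1\}^n\to\{0,1\}$ have mean $\mu$. Let $x$ be uniform, and obtain $x'$ by flipping each bit independently with probability $\eta$. In terms of Fourier coefficients, the noise sensitivity of $f$ is

$$\mathrm{NS}_\eta(f)=\mathbb P\big(f(x)\ne f(x')\big)=2\sum_U\big(1-(1-2\eta)^{|U|}\big)\hat f(U)^2 .\tag{7}$$

Its total influence is $\mathrm I(f)=\sum_i\mathbb E|f(x)-f(x^{\oplus i})|=4\sum_U|U|\hat f(U)^2$, where $x^{\oplus i}$ is $x$ with bit $i$ flipped. We use two known results.

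- *Edge isoperimetry* [7]: $\mathrm I(f)\ge2\mu\log(1/\mu)$.
- *Bourgain's theorem* [2], in a weak form (see [6, Theorem 3.3]): for every $\alpha>0$ there are integers $m$ and $J(\alpha)$ with the following property. Every Boolean $f$ with $\sum_{|U|\ge m}\hat f(U)^2\le1/m$ agrees, outside a fraction $\alpha$ of the inputs, with a Boolean function of $J(\alpha)$ coordinates.

We need the sharp constant of the first result at a noise level that does not depend on $n$.

**Lemma 2** *For every $\kappa>0$ there is $\eta\in(0,1/2)$ such that every Boolean function $f$, in any dimension, satisfies $\mathrm{NS}_\eta(f)\ge\eta\,\big(2\mu\log(1/\mu)-\kappa\big)$.*

*Proof* Otherwise there are counterexamples $f_t$ at noise levels $\eta_t\to0$. They satisfy $\mathrm{NS}_{\eta_t}(f_t)\le2\eta_t$. By (7), for every fixed $m$,

$$\sum_{|U|\ge m}\hat f_t(U)^2\le\frac{\eta_t}{1-(1-2\eta_t)^m}\longrightarrow\frac1{2m}.$$

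So for each $\alpha$, Bourgain's theorem applies to all but finitely many $f_t$.

Reorder the coordinates of each $f_t$ by listing first those of its approximation for $\alpha=1/2$, then the new ones for $\alpha=1/3$, and so on. Skip the values of $\alpha$ for which the theorem does not apply. For each $j$, all but finitely many $f_t$ are now $1/j$-close to a Boolean function of the first $J(1/2)+\dots+J(1/j)$ coordinates. There are finitely many such functions, so the sequence is totally bounded in $L^2(\{0,1\}^{\mathbb N})$.

A subsequence therefore converges to a Boolean function $f$, say of mean $\mu$. By (7) and Fatou's lemma,

$$\mathrm I(f)\le2\mu\log(1/\mu)-\kappa .$$

Let $g_n=\mathbb E[f\mid x_1,\dots,x_n]$. Then

$$\int_0^1\mathrm I(\mathbf 1_{\{g_n>u\}})\,du=\sum_i\mathbb E|g_n(x)-g_n(x^{\oplus i})|\le\mathrm I(f).$$

For $0<u<1$, the measure of $\{g_n>u\}$ tends to $\mu$. Edge isoperimetry for these sets gives $\mathrm I(f)\ge2\mu\log(1/\mu)$, a contradiction. □

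### 3.3 The Price of Fewer than Two Errors

Lemma 2 concerns functions on a whole cube, whereas codewords may be exponentially rare. We bridge this gap with Marton's inequality [11]: a uniform point of a nonempty set $A\subseteq\{0,1\}^n$ can be coupled with a uniform point of the cube at expected distance at most $\sqrt{\frac n2\ln(2^n/|A|)}$. We apply it only to the $O(k)$ erased coordinates, where the error is small compared with $k$.

**Theorem 1** *For every $0<c<2$ there are $\gamma>0$ and $M$ such that $r_c(L,k)\ge\gamma k$ whenever $L\ge Mk$.*

*Proof* Choose $\delta\le1/12$ with $2(1-3\delta)^2>c$. Then choose $C\ge400/\delta^6$ so large that $2^{-\Phi}\le\delta$ and

$$2(1-3\delta)(\Phi-2)-1>c\,(C+4).\tag{8}$$

Take $\eta$ from Lemma 2 with $\kappa=2^{-\Phi-1}$. Set $M=2^C$ and $\gamma=\min(\delta,\eta)^2/(32C)$. Suppose that a $c$-robust code has $r\le\gamma k$. Section 3.1 applies, and by (2),

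$$\theta:=\sqrt{\rho Br}\le\min(\delta,\eta)\,k/4 .$$

*a. (Filling the cube)* Given $V$, the erased bits $z_S$ are uniform on the set $A_V\subseteq\{0,1\}^S$ of completions that are codewords. By (3), $\mathbb E(|S|-\log|A_V|)\le r$. Marton's inequality and Cauchy–Schwarz provide a point $x$, uniform on $\{0,1\}^S$ given $V$, with $\mathbb E|x-z_S|\le\theta$.

For each point $x$, fix a nearest point $\pi(x)$ of $A_V$, and let $\tilde y(x)$ be the corresponding label set. Then $\mathbb E|x-\pi(x)|\le\theta$. Since $y$ and $\tilde y(x)$ have the same size, (1) gives

$$\mathbb E|\tilde y(x)\setminus y|\le\mathbb E|\pi(x)-z_S|\le2\theta .$$

Put $p_\ell=\mathbb P(\ell\in\tilde y(x)\mid V)$. It follows that $\mathbb E\sum_\ell(p_\ell-q_\ell)_+\le2\theta$. Call $\ell$ *light* if $p_\ell\le2^{1-\Phi}$. Every other label satisfies

$$p_\ell\le q_\ell\mathbf 1_{\{q_\ell>2^{-\Phi}\}}+2(p_\ell-q_\ell)_+ .$$

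By Lemma 1, the expected number of light labels in $\tilde y(x)$ is at least $k-\delta k-4\theta\ge(1-2\delta)k$.

*b. (Hashing the labels)* Assign the labels independently and uniformly to $n=\lceil k2^\Phi\rceil$ buckets. Let $f_j(x)$ indicate that $\tilde y(x)$ contains a light label of bucket $j$. Let $\mu_j$ be its mean given $V$ and the assignment.

The expected number of colliding pairs in $\tilde y(x)$ is at most $k^2/n\le\delta k$. Also, $\mu_j$ is at most the sum of $p_\ell$ over the light labels of bucket $j$. Hence

$$a:=\mathbb E\sum_j\mu_j\ge(1-3\delta)k\ge\frac{3k}4,\qquad b:=\mathbb E\sum_j\mu_j^2\le2^{1-\Phi}k+\frac{k^2}n\le3k2^{-\Phi}.$$

Jensen's inequality with weights $\mu_j/a$ gives

$$\mathbb E\sum_j\mu_j\log(1/\mu_j)\ge a\log(a/b)\ge(1-3\delta)(\Phi-2)k .$$

*c. (Counting changes)* Since $n\kappa\le k$, Lemma 2 yields

$$\mathbb E\sum_j\mathrm{NS}_\eta(f_j)\ge\eta k\,\big(2(1-3\delta)(\Phi-2)-1\big).$$

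On the other hand, every bucket with $f_j(x)\ne f_j(x')$ contains a label of $\tilde y(x)\,\Delta\,\tilde y(x')$. By (1) and (2),

$$\mathbb E\sum_j\mathrm{NS}_\eta(f_j)\le c\,\mathbb E|\pi(x)-\pi(x')|\le c\,(\eta\rho B+2\theta)\le\eta k\,c\,(C+4).$$

These two bounds contradict (8). □

## 4 Codes at and above the Threshold

### 4.1 Storing a Header in Majorities

We split each label into a *cell* and an *offset*, as in the Elias–Fano representation [5]. An error in an offset affects one label. The compressed list of cells is much more fragile, so we store it in the majorities of groups of offset bits. A majority is hard to overturn, yet controlling it costs only one extra bit.

**Parameters** Fix an integer $t\ge2$. By the Gilbert–Varshamov bound there is $\beta>0$ such that, for all large $h'$, a message of $h'$ bits can be encoded on $m\le(1+1/t)h'$ bits and recovered from $\beta m$ errors. Let $D=\lceil4/\beta\rceil$.

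For even $a$, call $x\in\{0,1\}^a$ *weak* if, after a 0 is appended, its numbers of ones and zeros differ by less than $2D$. Fix $a$ so large that at most a fraction $\beta/2$ of the words are weak. All these constants depend only on $t$. We assume that $k$ and $L/k$ are large in terms of $t$.

**Encoding** Choose the integer $u$ with $tk\le L/2^u<2tk$. A label is described by one of $n=\lceil L/2^u\rceil$ cells and an offset of $u$ bits. Sort the labels of $y$. The nondecreasing list of their cells can be written on $h=\lceil\log\binom{n+k-1}k\rceil$ bits, and $k\le h\le k\log(16t)$.

The *header* consists of this list and a mask of $a$ bits. Its error-correcting encoding has length $m$, with $k\le m\le2k\log(16t)$. Since $u$ is large, we can fix in advance $m$ disjoint groups of $a$ positions, each inside one offset. The encoder proceeds as follows.

1. It chooses a mask such that at most $\beta m/2$ groups are weak once the mask is added to each of them modulo 2. Such a mask exists by averaging.
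2. It adds the mask to each group and appends a 0 to the group.
3. It complements the $i$-th extended group if necessary, so that its majority equals the $i$-th bit of the encoded header.

The codeword consists of the $k$ modified offsets, which we call *slots*. Its size is $B=uk+m$.

**Decoding and Robustness** The decoder reads the majorities and decodes the header. In each group it undoes the complementation, as indicated by the appended bit, and removes the mask. It then joins cells and offsets and discards invalid labels. If the header is invalid, it returns the empty set.

**Theorem 2** *For every $\varepsilon>0$ there is $M$ such that, whenever $k\ge M$ and $L\ge Mk$,*

$$r_2(L,k)\le\varepsilon k\qquad\text{and}\qquad r_1(L,k)\le(1+\varepsilon)k .$$

*Proof* The output has at most $k$ labels, so there are at most $2k$ label errors. We may thus assume that fewer than $2k$ bits are wrong.

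Overturning a group that is not weak takes at least $D$ errors. At most $\beta m/2+2k/D\le\beta m$ majorities are therefore wrong, and the header is recovered. Each intact slot then gives its correct label, and any other slot costs at most two label errors. The code is 2-robust.

To bound its size, note that

$$2^{uk}\binom{n+k-1}k\le\frac{L^k(1+1/t)^k}{k!},\qquad N\ge\frac{L^k(1-1/t)^k}{k!}.$$

Hence $uk+h\le\log N+4k/t+1$. Since $m\le(1+1/t)(h+a)$,

$$r\le\frac{4+\log(16t)}t\,k+2a+1 .$$

This is at most $\varepsilon k$ if $t$, and then $k$, are large enough.

For $c=1$, add a parity bit to each slot and omit the label of any slot with wrong parity. A slot with one error now costs at most one label, and a slot with more errors costs at most two. □

### 4.2 Hash Functions at the Counting Limit

With a larger constant, the redundancy can be removed almost entirely. We first build a map from bit vectors to label sets that changes little under bit flips and covers the sets nearly evenly. It hashes overlapping windows of the bit vector, a layout that we take from Lehmann et al. [10].

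**Hash functions** Let $s\ge1$, and let $j\le k\le L/2$ be a positive multiple of $s$. The Fisher–Yates shuffle starts from the array $(1,\dots,L)$. At step $v=1,\dots,j$ it swaps position $v$ with a position $a_v\in\{v,\dots,L\}$. It outputs the set of its first $j$ entries. We use two properties.

1. Changing one $a_v$ changes the output by at most two labels. Indeed, it multiplies the final permutation by a conjugate of $(v\,a_v)(v\,a'_v)$, which moves at most three labels, and the symmetric difference of two $j$-sets has even size.
2. If the first $v-1$ entries lie in a given $j$-set, then a uniform $a_v$ puts the next entry in that set with probability $\frac{j-v+1}{L-v+1}$.

Group the steps into $n=j/s$ rounds of $s$ steps. Let $\pi_i$ be the product of the probabilities of round $i$. Then $L^{-s}\le\pi_i\le(k/L)^s$ and $\pi_1\cdots\pi_n=1/\binom Lj$. For an integer $b$ with $\lambda:=2^b/\binom Lj\ge1$, define

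$$b_i=b-\Big\lfloor\log\frac1{\pi_{i+1}\cdots\pi_n}\Big\rfloor,\qquad\lambda_i=2^{b_i}\pi_1\cdots\pi_i\in[\lambda,2\lambda)\qquad(0\le i\le n).$$

Cut $z\in\{0,1\}^b$ into segments $z^0,\dots,z^n$ ending at positions $b_0,\dots,b_n$. Round $i$ reads its $s$ swap positions from a table entry $h_i(z^{i-1},z^i)$. All entries are drawn independently and uniformly. Let $F(z)$ be the output of the shuffle. Each bit affects at most two rounds, so by property 1,

$$|F(z)\,\Delta\,F(z')|\le4s\,|z-z'| .\tag{9}$$

**Lemma 3** *Suppose that $0<\zeta\le\frac1{4k}$ and $\frac{36k\ln L}{\zeta^2}\le\lambda\le\frac\zeta2(L/k)^s$. With probability at least $1-1/L$ over the tables, every $j$-set has a list of at least $(1-2k\zeta)\lambda$ distinct preimages under $F$, computable in time $L^{O(s)}$.*

*Proof* Fix a $j$-set $y$. We maintain a list of $Z_i$ prefixes $(z^0,\dots,z^i)$ that have distinct last segments and whose first $is$ labels lie in $y$. Initially we take all $Z_0=\lambda_0$ values of $z^0$. For each value of $z^i$, we keep its first successful extension of a listed prefix, if there is one. Each segment has at most $2L^s$ values, which gives the running time.

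Since the last segments are distinct, the extensions use distinct entries of $h_i$. Each succeeds with probability $\pi_i$ by property 2. Given the earlier tables,

$$Z_i\sim\mathrm{Bin}\big(2^{b_i-b_{i-1}},\ 1-(1-\pi_i)^{Z_{i-1}}\big).$$

Suppose that $Z_{i-1}/\lambda_{i-1}\in[1/2,2]$. Then $\pi_iZ_{i-1}/2\le\zeta$, so the mean of $Z_i$ is between $1-\zeta$ and $1$ times $\lambda_iZ_{i-1}/\lambda_{i-1}$. In particular it is at least $\lambda/3$. By the Chernoff bound, except with probability $2\exp(-\zeta^2\lambda/9)\le2L^{-4k}$,

$$(1-2\zeta)\frac{Z_{i-1}}{\lambda_{i-1}}\le\frac{Z_i}{\lambda_i}\le(1+\zeta)\frac{Z_{i-1}}{\lambda_{i-1}} .$$

As long as these inequalities hold, $Z_i/\lambda_i$ stays in $[1-2k\zeta,2]\subseteq[1/2,2]$. Since $\lambda_n=\lambda$, a union bound over at most $k$ rounds and $L^k$ sets completes the proof. □

**Using all the preimages** A set with many preimages can carry additional information, namely the choice of the preimage. We use this choice to specify the last few labels. This requires a balanced way to delete labels, which we borrow from the card trick described by Kleber [9].

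From a $v$-set with sum $\sigma$, delete its $g$-th smallest label $x$, where $g-1\equiv\sigma\pmod v$. Let $\sigma'$ be the sum of the remaining set. Among the $L-v+1$ labels outside that set, $x$ has rank $x-g+1\equiv-\sigma'\pmod v$. So at most $\lceil(L-v+1)/v\rceil$ sets give the same result. Repeating the deletion defines a map $\varphi$ from $k$-sets to $j$-sets, with $\varphi(y)\subseteq y$ and

$$|\varphi^{-1}(y')|\le\Big(1+\frac{2k}L\Big)^{k-j}\frac N{\binom Lj}\qquad\text{for every $j$-set }y'.\tag{10}$$

**Theorem 3** *Fix an integer $s\ge1$ and $\varepsilon>0$, and let $L$ be sufficiently large.*

*(i) If $k\le L^{s/(s+5)}$, there is an $(8s-2)$-robust code of size $B=\lceil\log N+\varepsilon\rceil$.*

*(ii) If $k\le L^{1/6}$, then $r_4(L,k)\le3\log k+\log\log L+O(1)$.*

*Given the tables, encoding and decoding are deterministic and take time polynomial in $L$.*

*Proof* (i) If $k<2s$, encode $y$ by its index and let the decoder always return a $k$-set. This is $2k$-robust, which suffices.

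Otherwise let $j=s(\lfloor k/s\rfloor-1)$, so that $s\le k-j\le2s-1$. Put $T=(L/k)^s$. The assumption gives $T\ge k^5$ and $T\ge L^{5/6}$. Take $\zeta=T^{-0.22}$, and choose $b$ so that $T^{0.7}\le\lambda<2T^{0.7}$. For large $L$, Lemma 3 applies and $k\zeta\le T^{-0.02}$. Also $b\le B$, because $N/\binom Lj\ge T/2^s\ge\lambda$.

For each $j$-set $y'$, form all the words made of a listed preimage of $y'$ followed by $B-b$ arbitrary bits. There are at least $(1-2k\zeta)2^\varepsilon N/\binom Lj$ of them. For large $L$ this exceeds (10). Assign distinct such words to the members of $\varphi^{-1}(y')$, in lexicographic order. This defines $\mathbf e$.

The decoder applies $F$ to the first $b$ bits and recomputes the assignment for the resulting $j$-set. It returns the assigned $k$-set if there is one, and the $j$-set itself otherwise.

Codewords are decoded exactly. If $p\ge1$ bits are wrong, (9) bounds the number of label errors by $4sp+2(k-j)\le(8s-2)p$.

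(ii) Apply Lemma 3 with $s=1$, $j=k$, $\zeta=1/(4k)$ and the least $b$ such that $\lambda\ge576k^3\ln L$. Encode $y$ by its first listed preimage and decode with $F$. The code is 4-robust by (9), and its redundancy is $\log\lambda$. □

### 4.3 Mutually Exclusive Clusters

Clusters reduce the number of possible label sets, but they can make the resulting counting limit unreachable. No analogue of Theorem 3 holds for the families of [3], whatever the constant.

**Proposition 1** *Let $\mathcal Y$ consist of all sets contained in one of $P$ disjoint clusters of size $R$, where $2\le P\le2^R$. For $c\ge1$, every $c$-robust code for $\mathcal Y$ has $r\ge R/(6c^2)-3$.*

*Proof* We may assume $r\le R$, so that $B\le3R$. Take two disjoint groups of $\lfloor P/2\rfloor$ clusters. Let $A$ and $A'$ be the codewords of the sets of size at least $R/2$ in the two groups. Each of $A$ and $A'$ has density at least $2^{-r}/6$ in the cube, and by (1) they are at distance at least $R/c$.

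The distance to $A$ therefore deviates from its mean over the cube by at least $R/(2c)$, either on all of $A$ or on all of $A'$. The bounded differences inequality gives $2^{-r}/6\le\exp(-R^2/(2c^2B))$, and the claim follows. □

### 4.4 Comparison to Related Works

The framework and the robustness criterion are those of Cissé et al. [3]. Their codes, like the later group testing codes of Ubaru and Mazumdar [15], are disjunctive. A disjunctive code that distinguishes all sets of at most $k\ge2$ labels needs $\Omega(k^2\log L/\log k)$ bits as $L\to\infty$ [4]. For large $k$, leaving that class is therefore necessary to approach the counting limit.

Succinct data structures [14] and locally decodable codes for sparse vectors [13] limit the number of bits read by a query, rather than the number of answers affected by a bit. Error-correcting data structures [16] tolerate a constant fraction of errors, at a multiplicative cost in size. Montanari and Mossel [12] study compression with a smooth encoder, whereas our constraint is on the decoder.

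The closest result to Theorem 3 is the bi-Lipschitz bijection of Benjamini, Cohen and Shinkar [1] between the cube and the Hamming ball of density one half. It gives constant robustness without redundancy for that dense family. Their encoder is also Lipschitz, which we do not claim for ours. Controlling a majority by complementation is a simple map discussed in their introduction.

Lehmann et al. [10] use overlapping windows to encode one successful sequence of hash seeds. Lemma 3 instead provides nearly the expected number of solutions for all targets at once, which is what removes the remaining redundancy. Bourgain's theorem was used earlier for lower bounds on embeddings by Khot and Naor [8]. We know of no previous result locating the threshold of Theorems 1 and 2.

Our results leave open the optimal constant in the $\Theta(k)$ redundancy for $1\le c<2$, and the order of the redundancy for $2\le c<4$.
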